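\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Nearly Size-Independent Sketching of Tensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear sketches for the value of a tensor network, such as the size of a multi-way join, with error measured against the product of the Frobenius norms. For general networks with cycles, the known sketches are exponentially large. We give sketches for every network with polynomial size, update time and decoding time. If the norms are known, the number of measurements per tensor depends only polylogarithmically on the number of tensors. If they are not, we determine the optimal total size for large networks of bounded degree. The proofs build on a low-rank replacement idea from the theory of deep neural networks.
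\end{abstract}

\section{Introduction}

A basic problem in data streams and query optimization is to estimate the size of a join of many relations from short summaries, each computed in one pass over a single relation. The join size is the value $Z$ of a tensor network, with a tensor $T_v$ for each relation and a contracted index for each join condition. The trace of a product of matrices is another instance. It is not well understood how the summaries must grow with the network.

The benchmark is the case of two vectors. Here $O(1/\epsilon^2)$ random linear measurements of $a$ and of $b$ determine $\ip{a,b}$ up to $\epsilon\norm{a}\norm{b}$, in any dimension \citep{ams,agms}. For a network with $k$ tensors and $t$ contractions, the corresponding goal is an estimate $\hat Z$ such that
\begin{equation}\label{eq:goal}
\Pr\Big[\,|\hat Z-Z|\le\epsilon\prod_v\norm{T_v}_F\Big]\ \ge\ \frac23 .
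\end{equation}

\citet{dobra} attach a random sign vector to each contraction, reduce each tensor to a number using these vectors, and multiply the results. For acyclic networks, they obtain Eq.~\eqref{eq:goal} with
\[
2^{O(t)}/\epsilon^2
\]
measurements per tensor. Their estimator really has exponential variance. If each tensor is a product of copies of the flat unit vector in $\R^n$, then $Z=1$ and the second moment is $(3-2/n)^t$. \citet{heddes24} obtained much faster updates, still with exponential size. In the work closest to ours, \citet{heddes26} extend the exponential bound to networks with cycles. For \emph{acyclic} networks they obtain space and time polynomial in $t$, using recursive sketches in the style of \citet{ahle}. That construction follows a tree from its leaves to its root, and leaves the cyclic case open. Finally, one can project each index to dimension $O(t)$ and store the projected tensors in full. This takes
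\[
O(t)^{\Delta}/\epsilon^2
\]
measurements per tensor, where $\Delta$ is the largest order of a tensor. To our knowledge, no polynomial bound is known for general networks. Even for a chain of matrices, all the bounds above grow at least polynomially with its length.

Is this growth necessary? Suppose that each $T_v$ is a tensor product of unit vectors, as in the example with exponential variance. Then $Z=\prod_e\cos\theta_e$, with one angle for each contraction. A random projection preserves small angles up to a small \emph{relative} error. Also, $|Z|\ge\epsilon$ forces $\sum_e\sin^2\theta_e\le2\log(1/\epsilon)$. So in this case the errors should not accumulate, however large the network is.

For general tensors, we start from an idea of \citet{grs}, who bounded the sample complexity of neural networks independently of their depth. They observed that if the product of the spectral norms of some matrices is comparable to the product of their Frobenius norms, then some of the matrices are nearly of rank one. Such a matrix can be replaced by a low-rank one, at a cost measured in the spectral norm. We extend this replacement to arbitrary graphs and to all the tensors at once, and show that it can be carried out from oblivious linear measurements. Our results are as follows.
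\begin{itemize}
\item In Sec.~\ref{sec:poly}, we obtain Eq.~\eqref{eq:goal} for every network with
\[
\mathrm{poly}(k)\cdot\log^2(1/\epsilon)/\epsilon^2
\]
measurements. The dependence on $\epsilon$ is optimal up to the logarithmic factor.
\item In Sec.~\ref{sec:log}, we estimate the normalized value $Z/\prod_v\norm{T_v}_F$ up to $\epsilon$, using
\[
\mathrm{poly}(\Delta/\epsilon)\cdot\log^3k
\]
measurements per tensor, with polynomial update and decoding time. This gives Eq.~\eqref{eq:goal} in polynomial space and time for all networks, which settles the cyclic case. For relations without duplicates, the total space is nearly linear in their number.
\item In Sec.~\ref{sec:lower}, we show that for general tensors on any graph of bounded degree, Eq.~\eqref{eq:goal} requires $\Omega(k^2/\epsilon^2)$ measurements in total. Our upper bound matches this once $k$ exceeds a polynomial in $1/\epsilon$.
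\end{itemize}
Sec.~\ref{sec:remarks} contains two further remarks, and Sec.~\ref{sec:proofs} contains the longer proofs.

Our polynomials have high degree, and the decoder of Sec.~\ref{sec:poly} is not efficient. We do not obtain polynomial time together with the near-optimal dependence on $\epsilon$. As in the works above, the error is additive, so it is informative only when $|Z|$ is not much smaller than the product of the norms.

\section{Preliminaries}

\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\norm{\cdot}_F$ for the Frobenius norm, and $A^+$ for the pseudoinverse. For a random variable, $\norm{\xi}_{L_q}=(\E|\xi|^q)^{1/q}$. The letter $c$ denotes a universal constant, which may change between occurrences. Inside a formula, $O(x)$ denotes a number, or an array of Frobenius norm, at most $cx$ in absolute value.

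\textbf{Tensor Networks.} Fix a simple graph on the vertices $1,\dots,k$, with no isolated vertices, $t$ edges and maximum degree $\Delta$. Each edge $e$ has a dimension $n_e$. A network $T$ assigns to each vertex a real tensor $T_v\in\bigotimes_{e\ni v}\R^{n_e}$. We define
\[
Z(T)=\sum_{x\in\prod_e[n_e]}\ \prod_vT_v\big((x_e)_{e\ni v}\big),\qquad
M(T)=\prod_v\norm{T_v}_F,\qquad \bar Z(T)=\frac{Z(T)}{M(T)} .
\]
For a join, $T_v$ lists the frequencies of the join attributes in relation $v$. An attribute shared by more than two relations is copied along a path through them, and parallel edges are merged into one. Neither step changes $Z$ or the norms, so assuming a simple graph loses nothing.

Given an ordering $\prec$ of the vertices, let $T_v^\prec$ be $T_v$ written as a matrix. Its rows are indexed by the edges to earlier neighbors, and its columns by the edges to later ones. Then
\begin{equation}\label{eq:sweep}
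|Z(T)|\ \le\ \prod_v\norm{T_v^\prec}\ \le\ M(T).
\end{equation}
To see this, contract the vertices in order. The partial result is a row vector indexed by the edges leaving the contracted set, and adding $v$ multiplies it by $T_v^\prec\otimes I$. This argument appears in \citet{arad}, and the outer inequality is a case of that of \citet{finner}. Eq.~\eqref{eq:sweep} also holds for complex tensors, and for graphs with parallel edges or isolated vertices.

\textbf{Linear Sketches.} A sketch consists of random linear maps $L_v$, drawn jointly without seeing $T$, and a decoder. The decoder receives the random bits and the measurements $L_vT_v$. By linearity, the measurements can be maintained under arbitrary additive updates to the entries. We count time in arithmetic operations, with a $p\times p$ singular value decomposition costing $O(p^3)$.

For even $q\ge2$ and $\gamma\le1$, a random matrix $S$ is a \emph{$(\gamma,q)$-embedding} if $\big\|\norm{Sx}^2-1\big\|_{L_q}\le\gamma$ for all unit vectors $x$. A \emph{sign matrix} has $m$ rows and $2q$-wise independent uniform entries $\pm1/\sqrt m$, and can be stored in $O(q)$ words. It satisfies $\E S^\top S=I$, and it is a $(\gamma,q)$-embedding when $m\ge cq/\gamma^2$ \citep{cw,kn}. Indeed, the $q$-th moment is the same as under full independence, where the Hanson--Wright inequality applies. For $q=2$ one can take $\gamma^2=2/m$ \citep{ams}.

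For a $(\gamma,q)$-embedding $S$ and fixed matrices $A,B$,
\begin{equation}\label{eq:amm}
\Big\|\norm{SA}_F^2-\norm{A}_F^2\Big\|_{L_q}\le\gamma\norm{A}_F^2,\qquad
\Big\|\norm{A^\top(S^\top S-I)B}_F\Big\|_{L_q}\le\gamma\norm{A}_F\norm{B}_F .
\end{equation}
The first bound is the triangle inequality over columns. The second follows for vectors by polarization, and then for matrices by the triangle inequality in $L_{q/2}$ \citep[cf.][]{kn}. By Markov's inequality, each of these random quantities exceeds twice its bound with probability at most $2^{-q}$.

\section{From Exponential to Polynomial Sketch Size}\label{sec:poly}

After each index is projected to dimension $D$, a tensor of order $d$ still has $D^d$ entries. A small sketch cannot recover it in the Frobenius norm. However, a much weaker approximation suffices. Define the injective norm
\[
\norm{X}_\otimes=\max\big\{\ip{X,y_1\otimes\cdots\otimes y_d}:\ \norm{y_1}=\dots=\norm{y_d}=1\big\},
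\]
which for matrices is the spectral norm. Approximation in this norm is familiar from \citet{vega}. The next lemma shows that it controls the value of every network.

\begin{lemma}\label{lem:inj}
For every vertex $v$, we have $|Z(T)|\le\norm{T_v}_\otimes\prod_{u\ne v}\norm{T_u}_F$.
\end{lemma}
\begin{proof}
For each edge $e$ not containing $v$, draw an independent uniform $g_e\in\{\pm1\}^{n_e}$. For $u\ne v$, let $y_u$ be $T_u$ contracted with these vectors on its edges. Since the graph is simple, $y_u$ is a vector if $u$ is adjacent to $v$, and a scalar otherwise. As $\E g_eg_e^\top=I$, we have $\E\norm{y_u}^2=\norm{T_u}_F^2$ and
\[
|Z(T)|=\Big|\E\Big[\Big\langle T_v,\bigotimes_{u\sim v}y_u\Big\rangle\prod_{u\ne v,\,u\not\sim v}y_u\Big]\Big|
\le\norm{T_v}_\otimes\,\E\prod_{u\ne v}\norm{y_u}.
\]
The last expectation is itself the value of a network on the graph without $v$. Its index on $e$ is $g_e$, and its tensor at $u$ is $\norm{y_u}\prod_{e\ni u,\,e\not\ni v}2^{-n_e/2}$. This tensor has Frobenius norm $\norm{T_u}_F$, so Eq.~\eqref{eq:sweep} completes the proof.
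\end{proof}

\begin{lemma}\label{lem:crude}
Suppose that $n_e=D$ for all $e$, and let $\delta\in(0,1]$. There is a sketch with $O(\Delta Dk^4\log(k)/\delta^2)$ measurements per tensor whose output satisfies $\norm{\hat Z-Z(T)}_{L_2}\le\delta M(T)$.
\end{lemma}
\begin{proof}
Let $\mu=\delta/(9k)$ and $\gamma=\mu/(4k)$, and let $q$ be the least even integer above $\Delta D\log_2(5\Delta)$. View each tensor as a vector and measure $S_vT_v$, where the $S_v$ are independent sign matrices that are $(\gamma,q)$-embeddings. The decoder forms $Y_v=S_v^\top S_vT_v$, chooses
\[
\tilde T_v\in\arg\min_X\ \norm{X}_F+\mu^{-1}\norm{X-Y_v}_\otimes,
\]
and returns $Z(\tilde T)$. The output is exact if some $T_v$ is zero, so assume otherwise.

Let $\xi_v=\norm{Y_v-T_v}_\otimes/\norm{T_v}_F$. The unit sphere of $\R^D$ has a $1/(2\Delta)$-net of size at most $(5\Delta)^D$. Restricting the vectors in the definition of $\norm{\cdot}_\otimes$ to this net loses a factor of at most $2$, and leaves at most $2^q$ product tensors. Eq.~\eqref{eq:amm} therefore gives $\norm{\xi_v}_{L_2}\le\norm{\xi_v}_{L_q}\le4\gamma=\mu/k$. Comparing the minimizer with $X=T_v$ gives
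\[
\norm{\tilde T_v}_F\le(1+\xi_v/\mu)\norm{T_v}_F,\qquad
\norm{\tilde T_v-T_v}_\otimes\le(\mu+2\xi_v)\norm{T_v}_F .
\]
Replacing the tensors one at a time and using Lemma~\ref{lem:inj},
\[
|Z(\tilde T)-Z(T)|\le M(T)\sum_v(\mu+2\xi_v)\prod_{u<v}(1+\xi_u/\mu).
\]
By independence, the $L_2$ norm of the sum is at most $3k\mu(1+1/k)^k\le\delta$.
\end{proof}

To remove the dependence on the dimensions without losing further powers of $\epsilon$, we use the multilevel Monte Carlo method \citep{giles}.

\begin{theorem}\label{thm:poly}
For every graph and $\epsilon\in(0,1/2]$, there is a sketch with
\[
O\big(k^7\log(k)\,\log^2(1/\epsilon)/\epsilon^2\big)
\]
measurements per tensor such that $\E(\hat Z-Z(T))^2\le\epsilon^2M(T)^2/3$ for all $T$. In particular, Eq.~\eqref{eq:goal} holds.
\end{theorem}
\begin{proof}
In a \emph{trial}, we draw an independent sign matrix $G_e$ with $D=2t$ rows for each edge, and apply it to index $e$ of both adjacent tensors. Call the result $T'$. Then $\E Z(T')=Z(T)$. By Eq.~\eqref{eq:amm} and Cauchy--Schwarz,
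\[
\E\big[\norm{G_eA}_F^2\norm{G_eB}_F^2\big]\le(1+2/D)\norm{A}_F^2\norm{B}_F^2 .
\]
Applying this edge by edge gives $\E M(T')^2\le3M^2$, where $M=M(T)$.

Let $\hat Z_l$ be the estimate of Lemma~\ref{lem:crude} for $T'$ with $\delta=2^{-l}$, and let $\hat Z_0=0$. For every $l\ge0$ we have $\E(\hat Z_l-Z(T'))^2\le3\cdot4^{-l}M^2$, using Eq.~\eqref{eq:sweep} when $l=0$. Within one trial, it follows that $\E(\hat Z_l-\hat Z_{l-1})^2\le27\cdot4^{-l}M^2$.

Put $L=\lceil\log_2(10/\epsilon)\rceil$. For $l=1,\dots,L$, average $\hat Z_l-\hat Z_{l-1}$ over $L4^{L-l}$ fresh trials, and let $\hat Z$ be the sum of these averages. Its mean is $\E\hat Z_L$, so its squared bias is at most $3\cdot4^{-L}M^2$. Its variance is at most $27\cdot4^{-L}M^2$. The mean squared error is thus at most $0.3\,\epsilon^2M^2$. A trial at level $l$ uses $O(k^7\log(k)4^l)$ measurements per tensor, which gives the stated total.
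\end{proof}

\section{From Polynomial to Logarithmic Dependence}\label{sec:log}

The argument above adds up the errors of the individual tensors, so each must be of order $\epsilon/k$. In Subsection~\ref{sub:stable} we identify errors that do not add up. In Subsection~\ref{sub:apps} we design sketches that make only such errors.

\subsection{A Stability Theorem}\label{sub:stable}

Suppose that $\norm{X_v}_F\le1$ for all $v$, and that $|Z(X)|\ge\epsilon$. Eq.~\eqref{eq:sweep} implies
\[
\sum_v\big(1-\norm{X_v^\prec}^2\big)\le2\log(1/\epsilon).
\]
Hence most of the matrices $X_v^\prec$ are nearly of rank one. This is the counting argument of \citet{grs}, who use it to find one layer that is cheap to replace. It suggests that all the tensors can be changed, provided that each change is small compared with that tensor's own deficit. We use two versions of this condition.

Let $\norm{X}_F\le1$ and $\kappa=1-\norm{X}_F^2$. We call $X'$ an \emph{$\eta$-perturbation} of $X$ if
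\[
\norm{X'-X}_F\le\eta\sqrt\kappa\qquad\text{and}\qquad|\ip{X,X'-X}|\le\eta\kappa .
\]
For a matrix $A$ with $\norm{A}\le1$, we call $A'$ an \emph{$\eta$-truncation} of $A$ if $A'=\Pi A$ for an orthogonal projection $\Pi$, and
\[
\norm{A-A'}^2\le\eta^2\big(1-\norm{A}^2\big).
\]
A truncation may discard most of the Frobenius norm of $A$.

\begin{theorem}\label{thm:stable}
Let $X,X'$ be networks on the same graph, where parallel edges and isolated vertices are allowed. Suppose that $\norm{X_v}_F\le1$ for all $v$, and let $\eta\in(0,1/3]$.
\begin{enumerate}
\item[(a)] If each $X'_v$ is an $\eta$-perturbation of $X_v$, then $|Z(X')-Z(X)|\le6\eta$.
\item[(b)] If for some ordering $\prec$, each $(X'_v)^\prec$ is an $\eta$-truncation of $X_v^\prec$, then $|Z(X')-Z(X)|\le2\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
By the Schwarz lemma, a polynomial $g$ with $|g(z)|\le1$ on the complex disc $|z|\le R$, where $R\ge1$, satisfies $|g(1)-g(0)|\le2/R$.

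For (a), let $g(z)=Z(X+z(X'-X))$ and $\kappa_v=1-\norm{X_v}_F^2$. If $|z|\le1/(3\eta)$, then
\[
\norm{X_v+z(X'_v-X_v)}_F^2\le1-\kappa_v+2|z|\eta\kappa_v+|z|^2\eta^2\kappa_v\le1 .
\]
So $|g(z)|\le1$ by Eq.~\eqref{eq:sweep}.

For (b), let $g(z)=Z(X'+z(X-X'))$, and write $A=X_v^\prec$. The ranges of $\Pi A$ and $(I-\Pi)A$ are orthogonal. Hence for $|z|\le1/\eta$,
\[
\norm{\Pi A+z(I-\Pi)A}^2\le\norm{A}^2+|z|^2\norm{(I-\Pi)A}^2\le1 .
\]
Again $|g(z)|\le1$ by Eq.~\eqref{eq:sweep}.
\end{proof}

\begin{remark}
\citet{shamir} uses a related accounting for neural networks, in which the sampling variance at each layer is charged to the norm lost there. Thm.~\ref{thm:stable} is deterministic. This matters for us, because our errors are biased.
\end{remark}

\subsection{Sketches from Thm.~\ref{thm:stable}}\label{sub:apps}

The sketch is built in three steps, whose proofs appear in Sec.~\ref{sec:proofs}. The first is a Johnson--Lindenstrauss theorem for the normalized value. Projecting every index to a small dimension may change both $Z$ and $M$ by enormous factors, but it preserves their ratio.

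\begin{theorem}\label{thm:jl}
Let all $T_v$ be nonzero. Let $G_e$ be independent $(\gamma,q)$-embeddings, with $\gamma$ below a universal constant. Obtain $T'$ by applying $G_e$ to index $e$ of both adjacent tensors, for every $e$. With probability at least $1-3t2^{-q}$, all $T'_v$ are nonzero and
\[
|\bar Z(T')-\bar Z(T)|\le c\Delta\gamma .
\]
\end{theorem}

Thus dimension $D=O(\Delta^2\log(k)/\epsilon^2)$ suffices. For the normalized trace of a product of $k$ matrices, this already gives a sketch with $O(\log^2(k)/\epsilon^4)$ measurements per matrix.

The second step avoids storing $D^\Delta$ entries. A \emph{tensor train} of rank at most $s$ \citep{oseledets} is a tensor with entries $K_1(x_1)\cdots K_d(x_d)$, where each $K_j(x)$ is a matrix of size at most $s\times s$. A general tensor is far from every such train in the Frobenius norm. Nevertheless, it can be replaced by one inside a network.

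\begin{theorem}\label{thm:train}
Suppose that $n_e=D$ for all $e$, and that all $T_v$ are nonzero. Let $q\ge2$ be even, and let $s$ be an integer above a universal constant. There is a sketch with $O(\Delta^5Dq^2s^4)$ measurements per tensor, whose decoder returns tensor trains $\tilde T_v$ of rank at most $s$ with $\norm{\tilde T_v}_F\le1$. With probability at least $1-10t2^{-q}$,
\[
|Z(\tilde T)-\bar Z(T)|\le c\Delta^2/\sqrt s .
\]
Measuring a product tensor, and decoding one train, each take time polynomial in $\Delta,D,q,s$.
\end{theorem}

The resulting network still has cycles, so we evaluate it by sampling. The procedure combines sequential join sampling \citep[see][]{chenyi} with exact sampling from tensor trains \citep{ferris}.

\begin{lemma}\label{lem:sample}
Suppose that each $X_v$ is a tensor train of rank at most $s$ with $\norm{X_v}_F\le1$, whose indices have dimension $D$ and are listed in increasing order of the neighbors of $v$. In time $k\cdot\mathrm{poly}(\Delta,D,s)$, one can sample a random variable with mean $Z(X)$ and second moment at most $1$.
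\end{lemma}

Together, these steps give our main result.

\begin{theorem}\label{thm:main}
For every graph and $\epsilon,\beta\in(0,1/2]$, there is a sketch with
\[
O\big(\Delta^{23}\epsilon^{-10}\log^3(k/\beta)\big)
\]
measurements per tensor, which estimates $\bar Z(T)$ up to $\epsilon$ with probability at least $1-\beta$, for every network of nonzero tensors. The time per update and the number of random words per tensor are polynomial in $\Delta$, $1/\epsilon$ and $\log(k/\beta)$. Decoding takes $k$ times such a polynomial.
\end{theorem}
\begin{proof}
Let $q$ be the least even integer above $\log_2(26t/\beta)$. Apply Thm.~\ref{thm:jl} with sign matrices of $D=\lceil c\Delta^2q/\epsilon^2\rceil$ rows. Then apply Thm.~\ref{thm:train} to $T'$ with $s=\lceil c\Delta^4/\epsilon^2\rceil$. The composed measurements are linear in each $T_v$. For $c$ large enough, $|Z(\tilde T)-\bar Z(T)|\le\epsilon/2$ with probability at least $1-\beta/2$. A median of means of $O(\log(2/\beta)/\epsilon^2)$ samples from Lemma~\ref{lem:sample} estimates $Z(\tilde T)$ up to $\epsilon/2$, with probability at least $1-\beta/2$. Finally, an update to one entry of $T_v$ changes $T'_v$ by a product tensor, so it takes polynomial time.
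\end{proof}

To estimate $Z$ itself, we also need $M(T)$. If $T_v$ is the indicator of a set $R_v$, then $\norm{T_v}_F^2=|R_v|$ is one more linear measurement.

\begin{corollary}\label{cor:sets}
Suppose that each $T_v$ is the indicator of a set $R_v$ of tuples. The join size can be estimated up to $\epsilon\prod_v|R_v|^{1/2}$, in one pass with insertions and deletions, within the bounds of Thm.~\ref{thm:main}.
\end{corollary}

\begin{corollary}\label{cor:general}
For arbitrary tensors on any graph, Eq.~\eqref{eq:goal} is achieved with polynomial update and decoding time, and a total of
\[
O\big(k^2/\epsilon^2+k\Delta^{23}\epsilon^{-10}\log^3k\big)
\]
measurements.
\end{corollary}
\begin{proof}
Take independent sign matrices $S_v$ with $m=\lceil ck/\epsilon^2\rceil$ rows, and let $\hat M=\prod_v\norm{S_vT_v}$. Then $\hat M^2$ has mean $M(T)^2$ and variance at most $((1+2/m)^k-1)M(T)^4\le(4k/m)M(T)^4$. For $c$ large enough, $|\hat M-M(T)|\le\epsilon M(T)/3$ with probability at least $5/6$. Multiply $\hat M$ by the estimate of Thm.~\ref{thm:main} with parameters $\epsilon/3$ and $1/6$.
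\end{proof}

\section{A Lower Bound for Linear Sketches}\label{sec:lower}

The first term in Corollary~\ref{cor:general} is necessary. The reason is that $Z$ has degree $k$, so the overall scale of the input must be found to relative accuracy about $\epsilon/k$.

\begin{theorem}\label{thm:lower}
Let $\epsilon\le1/10$, and suppose that the graph has a matching of $\nu$ edges, each of dimension at least $400\nu/\epsilon^2$. Every linear sketch satisfying Eq.~\eqref{eq:goal} for all $T$ uses at least $\nu^2/(100\epsilon^2)$ measurements in total. This holds even if a measurement may involve several tensors.
\end{theorem}

We note three consequences.
\begin{itemize}
\item The dependence on $\epsilon$ in Thm.~\ref{thm:poly} is optimal for every graph, up to $\log^2(1/\epsilon)$.
\item A graph of bounded degree has a matching of size $\Omega(k)$. For such graphs and large dimensions, the optimal total size is therefore $\Theta(k^2/\epsilon^2)$ whenever $k/\log^3k\ge\epsilon^{-8}$. This covers chains, cycles and grids.
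\item In that regime, the dominant cost is that of estimating the product of the norms. By Thm.~\ref{thm:main}, the normalized value costs only $O(k\log^3k)$ for fixed $\epsilon$.
\end{itemize}

\section{Further Remarks}\label{sec:remarks}

\subsection{Networks with Open Indices}

Suppose that some tensors have additional indices that are not contracted, each belonging to a single tensor. Then $Z(T)$ is a tensor, and each of its entries is the value of a network of slices. Apply the sketch of Thm.~\ref{thm:poly} to every slice. Summing the error bound over the entries gives $\E\norm{\hat Z-Z(T)}_F^2\le\epsilon^2M(T)^2/3$, because the squared norms of the slices of $T_v$ add up to $\norm{T_v}_F^2$.

\subsection{Memory in Bits}

The sketch of Thm.~\ref{thm:main} uses only sign matrices. Suppose that the updates are integers whose absolute values sum to $N$. Then each measurement is a known multiple of an integer of magnitude at most $N(mD)^\Delta$, with $m$ as in Subsection~\ref{sub:train}. It can be stored exactly in $O(\log N+\Delta\log(mD))$ bits.

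\section{Proofs}\label{sec:proofs}

\subsection{Proof of Thm.~\ref{thm:jl}}

We first treat a single edge.

\begin{lemma}\label{lem:edge}
Let $\norm{A}_F=\norm{B}_F=1$, and let $G$ be a $(\gamma,q)$-embedding with $\gamma$ below a universal constant. With probability at least $1-3\cdot2^{-q}$, the matrix
\[
X'=\frac{(GA)^\top(GB)}{\norm{GA}_F\norm{GB}_F}
\]
is well defined, and is a $c\gamma$-perturbation of $X=A^\top B$.
\end{lemma}
\begin{proof}
Let $\kappa=1-\norm{X}_F^2$, and let $\phi$ be a top left singular vector of $A$. Put $a=A^\top\phi$ and $b=B^\top\phi$, and write $A=\phi a^\top+A_0$ and $B=\phi b^\top+B_0$. Then $X=ab^\top+A_0^\top B_0$, and the two terms are orthogonal because $A_0a=0$. Since $\norm{X}_F\le\norm{A}=\norm{a}$, we have $\norm{A_0}_F^2=1-\norm{a}^2\le\kappa$. It follows that $1-\kappa\le\norm{b}^2+\kappa$, so $\norm{B_0}_F^2=1-\norm{b}^2\le2\kappa$. In particular,
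\begin{equation}\label{eq:near}
X=ab^\top+O(\kappa),\qquad\norm{a}^2=1-O(\kappa),\qquad\norm{b}^2=1-O(\kappa).
\end{equation}

Let $C=[\phi,\ A_0/\sqrt\kappa,\ B_0/\sqrt\kappa]$, omitting the last two blocks if $\kappa=0$. Then $\norm{C}_F^2\le4$. Let $H=G^\top G-I$. By Eq.~\eqref{eq:amm}, with probability at least $1-3\cdot2^{-q}$,
\[
C^\top HC=O(\gamma),\qquad\mathrm{tr}(A_0^\top HA_0)=O(\gamma\kappa),\qquad\mathrm{tr}(B_0^\top HB_0)=O(\gamma\kappa).
\]
On this event $\norm{G\phi}^2=1+O(\gamma)$. Dividing $G$ by $\norm{G\phi}$ leaves $X'$ unchanged, and preserves the three estimates up to constants. We may therefore assume that $\phi^\top H\phi=0$.

Put $p=A_0^\top H\phi$ and $w=B_0^\top H\phi$, both of which are $O(\gamma\sqrt\kappa)$. Then
\begin{gather*}
(GA)^\top(GB)=X+aw^\top+pb^\top+O(\gamma\kappa),\\
\norm{GA}_F^2=1+2\ip{a,p}+O(\gamma\kappa),\qquad\norm{GB}_F^2=1+2\ip{b,w}+O(\gamma\kappa).
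\end{gather*}
Both norms are close to $1$. Using $(1+x)^{-1/2}=1-x/2+O(x^2)$, we get
\[
X'-X=aw^\top+pb^\top-\big(\ip{a,p}+\ip{b,w}\big)X+O(\gamma\kappa).
\]
Hence $X'-X=O(\gamma\sqrt\kappa)$. In the direction of $X$, the leading terms cancel by Eq.~\eqref{eq:near}:
\[
\ip{X,X'-X}=\big(\norm{a}^2-\norm{X}_F^2\big)\ip{b,w}+\big(\norm{b}^2-\norm{X}_F^2\big)\ip{a,p}+O(\gamma\kappa)=O(\gamma\kappa).\qedhere
\]
\end{proof}

To prove the theorem, greedily partition the edges into at most $2\Delta-1$ matchings. Apply the embeddings one matching at a time, conditioning on the earlier ones. Before each round, rescale the current tensors to unit norm, which does not affect $\bar Z$.

For an edge $e$ of the current matching, write its two tensors as matrices $A,B$ with rows indexed by $e$. Merge them into a single vertex carrying $A^\top B$. Doing this for the whole matching may create parallel edges, but it creates no loops. The merged network has value equal to the normalized value before the round. The normalized value after the round is obtained by replacing each $A^\top B$ with the matrix $X'$ of Lemma~\ref{lem:edge}, and keeping the unmatched tensors.

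By Thm.~\ref{thm:stable}(a), the round changes $\bar Z$ by $O(\gamma)$. Summing over the rounds, with a union bound over the edges, proves the theorem. \qed

\subsection{Proof of Thm.~\ref{thm:train}}\label{sub:train}

We use two-sided measurements, as in the streaming tensor train algorithm of \citet{kressner}, whose guarantees are in the Frobenius norm. Successive truncation of a tensor that need not be close to a train also appears in \citet{bakshi}. The new requirement here is that every error must meet the hypotheses of Thm.~\ref{thm:stable}.

\textbf{Structured embeddings.} Put $\gamma=1/(4s)$ and $\gamma_0=\gamma/(2\Delta)$. Following \citet{ahle} and \citet{rakhshan}, define a \emph{train embedding} $\Phi_j$ of $(\R^D)^{\otimes j}$ by
\[
\Phi_0=1,\qquad\Phi_j=S_j(\Phi_{j-1}\otimes I_D).
\]
Here the $S_j$ are independent sign matrices with $m=O(q\Delta^2s^2)$ rows, and are $(\gamma_0,q)$-embeddings.

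Suppose that $\Phi_{j-1}$ is a $(\gamma',q)$-embedding. For a unit vector $x$, put $w=(\Phi_{j-1}\otimes I_D)x$. Eq.~\eqref{eq:amm} gives $\big\|\norm{w}^2-1\big\|_{L_q}\le\gamma'$. Conditioning on $w$ gives $\big\|\norm{S_jw}^2-\norm{w}^2\big\|_{L_q}\le\gamma_0(1+\gamma')$. By induction, $\Phi_j$ has error at most $(1+\gamma_0)^j-1$. So it is a $(\gamma,q)$-embedding for every $j\le\Delta$.

\textbf{The measurements.} Fix a vertex of degree $d$ and write $Q$ for its tensor, with indices in increasing order of the neighbors. Let $Q^{[i]}$ be the $D^i\times D^{d-i}$ matrix whose rows correspond to the first $i$ indices. Take mutually independent train embeddings $\Psi_i$ of $(\R^D)^{\otimes(i-1)}$ for $1\le i\le d+1$, and $\Omega_i$ of $(\R^D)^{\otimes(d-i)}$ for $1\le i\le d$. In particular, $\Psi_1=\Omega_d=1$. We store
\[
Y_i=(\Psi_i\otimes I_D)\,Q^{[i]}\,\Omega_i^\top\quad(1\le i\le d),\qquad y=\Psi_{d+1}Q .
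\]
These are $O(\Delta m^2D)=O(\Delta^5Dq^2s^4)$ numbers. For a product tensor, the recursion for $\Phi_j$ computes them in polynomial time.

\textbf{The decoder.} Let $P_0=1$. For $i=1,\dots,d$, compute
\[
C_i=\big((\Psi_iP_{i-1})^+\otimes I_D\big)Y_i .
\]
If $i<d$, let $U_i$ consist of the top $s$ left singular vectors of $C_i$, or let $U_i=I$ if $C_i$ has at most $s$ rows. Set $P_i=(P_{i-1}\otimes I_D)U_i$, which has at most $s$ columns, all orthonormal. Finally, put
\[
\hat Q=(P_{d-1}\otimes I_D)C_d,\qquad\rho=\norm{y-\Psi_{d+1}\hat Q},\qquad
\tilde Q=\frac{\hat Q}{\sqrt{\norm{\hat Q}_F^2+\rho^2}},
\]
with $\tilde Q=0$ if the denominator vanishes.

The output $\tilde Q$ is a train of rank at most $s$, given by $U_1,\dots,U_{d-1}$ and a multiple of $C_d$, and $\norm{\tilde Q}_F\le1$. The large matrices $P_i$ are never formed, since $\Phi_jP_j=S_j(\Phi_{j-1}P_{j-1}\otimes I_D)U_j$. The same recursion gives $\Psi_{d+1}\hat Q$, and $\norm{\hat Q}_F=\norm{C_d}_F$. So decoding takes polynomial time.

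The output does not change when $Q$ is multiplied by a positive number, so assume that $\norm{Q}_F=1$. Define $Q_i=(P_iP_i^\top\otimes I)Q$ for $0\le i<d$. Then $Q_0=Q$. The projections are nested, so $Q_i^{[i]}=P_iP_i^\top Q_{i-1}^{[i]}$.

\begin{lemma}\label{lem:steps}
With probability at least $1-5d2^{-q}$, both of the following hold:
\begin{enumerate}
\item[(i)] $Q_i^{[i]}$ is a $\sqrt{20/s}$-truncation of $Q_{i-1}^{[i]}$, for all $1\le i<d$.
\item[(ii)] $\tilde Q$ is a $(c/\sqrt s)$-perturbation of $Q_{d-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $i$ and condition on $P=P_{i-1}$, which is independent of $\Psi=\Psi_i$ and $\Omega=\Omega_i$. For each $i$ we invoke Eq.~\eqref{eq:amm} at most five times, each time with failure probability at most $2^{-q}$. We assume throughout that $s\ge8$.

Let $A=(P^\top\otimes I_D)Q^{[i]}$ and $R=Q^{[i]}-(P\otimes I_D)A$. Then $Q_{i-1}^{[i]}=(P\otimes I_D)A$ has the same nonzero singular values as $A$, and $\norm{R}_F^2=1-\norm{A}_F^2$. Let $W$ be $R\Omega^\top$, reshaped so that its rows correspond to the first $i-1$ indices. Then $P^\top W=0$. Apply Eq.~\eqref{eq:amm} to $\Omega$, and then twice to $\Psi$ conditionally on $\Omega$. This gives
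\[
\norm{W}_F^2\le2\norm{R}_F^2,\qquad\norm{P^\top\Psi^\top\Psi P-I}_F\le\tfrac12,\qquad
\norm{P^\top\Psi^\top\Psi W}_F\le\frac{\norm{W}_F}{2\sqrt s}.
\]
Thus $(\Psi P)^+=(P^\top\Psi^\top\Psi P)^{-1}P^\top\Psi^\top$, and the inverse has norm at most $2$. Therefore
\begin{equation}\label{eq:ls}
C_i=A\Omega^\top+N,\qquad\norm{N}_F^2=\norm{(\Psi P)^+\Psi W}_F^2\le2\norm{R}_F^2/s .
\end{equation}

Suppose first that $i<d$, and put $\kappa=1-\norm{A}^2$. Write $A=a\psi^\top+A_0$, where $\psi$ is a top right singular vector and $a=A\psi$. Then $\norm{A_0}_F^2+\norm{R}_F^2=\kappa$. Let $B=[\psi,\ A_0^\top/\sqrt\kappa]$, with a zero second block if $\kappa=0$. Since $\norm{B}_F^2\le2$, two more applications of Eq.~\eqref{eq:amm} give
\[
\norm{A_0\Omega^\top}_F^2\le2\kappa,\qquad\norm{B^\top(\Omega^\top\Omega-I)B}_F\le1/s .
\]
By Eq.~\eqref{eq:ls}, $C_i$ is within Frobenius distance $\sqrt{2\kappa}+\sqrt{2\kappa/s}\le2\sqrt\kappa$ of $a(\Omega\psi)^\top$, which has rank at most one. Hence the $(s+1)$-th singular value of $C_i$ is at most $2\sqrt{\kappa/s}$.

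Let $u$ be a unit vector orthogonal to the columns of $U_i$, and put $x=A^\top u$. Then
\[
\norm{\Omega x}\le\norm{C_i^\top u}+\norm{N}_F\le4\sqrt{\kappa/s}.
\]
Also $x=Bw$ for $w=(\ip{a,u},\sqrt\kappa\,u)$, and $|\ip{a,u}|=|\ip{\psi,x}|\le\norm{x}$. Consequently,
\[
\norm{x}^2\le\norm{\Omega x}^2+\frac{\norm{w}^2}{s}\le\frac{17\kappa}{s}+\frac{\norm{x}^2}{s},
\]
so $\norm{x}^2\le20\kappa/s$. This shows that
\[
\norm{Q_{i-1}^{[i]}-Q_i^{[i]}}^2=\norm{(I-U_iU_i^\top)A}^2\le20\kappa/s,
\]
which is (i).

Now let $i=d$, and put $X=Q_{d-1}$ and $\kappa=1-\norm{X}_F^2=\norm{R}_F^2$. By Eq.~\eqref{eq:ls}, $\hat Q=X+N'$, where $N'=(P\otimes I_D)N$ is orthogonal to $R$ and $\norm{N'}_F^2\le2\kappa/s$. We have $Q-\hat Q=R-N'$, and this tensor is independent of $\Psi_{d+1}$. One more application of Eq.~\eqref{eq:amm} gives $\rho^2=\kappa+O(\kappa/s)$. Hence
\[
\norm{\hat Q}_F^2+\rho^2=1+2\ip{X,N'}+O(\kappa/s),\qquad
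\tilde Q-X=N'-\ip{X,N'}X+O(\kappa/s).
\]
It follows that $\tilde Q-X=O(\sqrt{\kappa/s})$ and $\ip{X,\tilde Q-X}=\kappa\ip{X,N'}+O(\kappa/s)=O(\kappa/\sqrt s)$. This is (ii).
\end{proof}

\textbf{Replacing all the tensors.} Normalize each $T_v$, and let $T_{v,i}$ and $\tilde T_v$ be the corresponding $Q_i$ and $\tilde Q$. The degrees sum to $2t$, so Lemma~\ref{lem:steps} holds at all vertices with probability at least $1-10t2^{-q}$.

Partition the vertices into at most $\Delta+1$ independent sets, and treat these sets in turn. For each set, and for $i=1,\dots,\Delta-1$, let $J$ consist of its vertices of degree greater than $i$. Replace $T_{v,i-1}$ by $T_{v,i}$ for all $v\in J$ simultaneously.

To analyze this round, list the vertices outside $J$ in increasing order. Insert each $v\in J$ between its $i$-th and $(i+1)$-th neighbors. This is possible because no neighbor of $v$ lies in $J$. In the resulting ordering, the earlier neighbors of $v$ are exactly its first $i$ neighbors. So by Lemma~\ref{lem:steps}(i), Thm.~\ref{thm:stable}(b) applies, with $\Pi=I$ outside $J$. The value changes by at most $2\sqrt{20/s}$.

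After fewer than $\Delta^2$ rounds, each vertex $v$ carries $T_{v,\deg(v)-1}$. By Lemma~\ref{lem:steps}(ii) and Thm.~\ref{thm:stable}(a), replacing all of these by $\tilde T_v$ changes the value by $O(1/\sqrt s)$. The total change is $O(\Delta^2/\sqrt s)$. \qed

\subsection{Proof of Lemma~\ref{lem:sample}}

Write the entries of $X_v$ as $X_v(a,b)$, where $a$ lists the indices on the edges to smaller neighbors and $b$ lists the rest. Let $w_v(a)=\sum_bX_v(a,b)^2$. Visit the vertices in increasing order. When $v$ is reached, its indices $a_v$ have already been chosen. If $w_v(a_v)=0$, stop and output $\xi=0$. Otherwise, choose $b_v$ with probability $X_v(a_v,b_v)^2/w_v(a_v)$. After the last vertex, output
\[
\xi=\prod_v\frac{w_v(a_v)}{X_v(a_v,b_v)} .
\]
An assignment $x$ with a nonzero term in $Z(X)$ is produced with probability $\prod_vX_v(a_v,b_v)^2/w_v(a_v)$. Therefore $\E\xi=Z(X)$. Each edge occurs in $a_v$ for exactly one $v$, so
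\[
\E\xi^2\le\sum_x\prod_vw_v(a_v)=\prod_v\sum_aw_v(a)=\prod_v\norm{X_v}_F^2\le1 .
\]

For a train $K_1(x_1)\cdots K_d(x_d)$, set $\Sigma_{d+1}=1$ and $\Sigma_j=\sum_xK_j(x)\Sigma_{j+1}K_j(x)^\top$. The sum of the squared entries with prefix $(x_1,\dots,x_j)$ is $r\Sigma_{j+1}r^\top$, where $r=K_1(x_1)\cdots K_j(x_j)$. Since $a_v$ is a prefix, this gives $w_v(a_v)$ and lets us sample $b_v$ one index at a time, in polynomial time. \qed

\subsection{Proof of Thm.~\ref{thm:lower}}

We compare two Gaussian inputs, which is a standard method for linear sketches \citep[see, e.g.,][]{andoni}. Let $n=\lceil400\nu/\epsilon^2\rceil$, $\lambda=8\epsilon/\nu$ and $\theta\in\{1,1+\lambda\}$. On each edge of the matching, draw an independent $g_e\sim N(0,\theta I_n/n)$, padded with zeros. On every other edge, let $g_e$ be a fixed unit vector. Set $T_v=\bigotimes_{e\ni v}g_e$. Then
\[
Z(T)=M(T)=\prod_e\norm{g_e}^2 .
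\]
The ratio $Z(T)/\theta^\nu$ has mean $1$ and variance $(1+2/n)^\nu-1\le\epsilon^2/100$. By Chebyshev's inequality and Eq.~\eqref{eq:goal}, with probability at least $0.65$,
\[
(1-\epsilon)^2\theta^\nu\le\hat Z\le(1+\epsilon)^2\theta^\nu .
\]
We have $(1+\lambda)^\nu\ge1+8\epsilon$, and $(1-\epsilon)^2(1+8\epsilon)>(1+\epsilon)^2$ for $\epsilon\le1/10$. So the intervals for the two values of $\theta$ are disjoint. The two laws of the output are therefore at total variation distance at least $0.3$.

Now fix the random bits of the sketch, and suppose that it makes $r$ measurements. Each tensor involves at most one Gaussian vector, so the measurements are an affine function of the Gaussian vectors. By rotation invariance, they are a fixed function of at most $r$ independent $N(0,\theta)$ variables. The Kullback--Leibler divergence between their two laws is at most
\[
\tfrac r2\big(\lambda-\log(1+\lambda)\big)\le r\lambda^2/4 .
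\]
By Pinsker's inequality, and averaging over the random bits, $0.3^2\le r\lambda^2/8$. Hence $r\ge\nu^2/(100\epsilon^2)$. \qed

\end{document}
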